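# Sharp polynomial learning separations between equivariant and fully-connected neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Group convolutional networks (G-CNNs) can need far less data than fully connected networks (FCNs). Kiani and Nguyen proved an $O(1)$ versus $\Omega(n)$ sample gap for coset equality on $n$ bits. They asked whether this gap is really quadratic, and whether any target has a larger one. We determine the gap for FCNs of polynomial width and any fixed depth $L\ge3$, trained by multi-epoch SGD from standard Gaussian weights. For coset equality it is $O(1)$ versus $\Theta(n^3)$. With $o(n^3)$ samples, the classification error stays above $1/4-o(1)$ even under exponentially long training. More generally, a rule imposed on every coset gives the gap $O(1)$ versus $\Theta(n^{d+1})$, where $d$ is an explicit degree of the rule. Every integer exponent from three upward occurs. For the narrow architecture of Kiani and Nguyen, we also show that maximum-margin networks need $\Theta(n^2)$ samples for coset equality in the worst case.

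## 1 Introduction

An FCN can simulate a convolutional network, so a sample gap between the two must come from training. The usual proofs, following Ng [21], exploit a symmetry of the training algorithm. Li, Zhang and Arora [18] used rotations to prove an $O(1)$ versus $\Omega(n^2)$ gap on Gaussian inputs, and [17, 24] extended the method to locally connected networks. Kiani and Nguyen [16] used permutations to prove an $O(1)$ versus $\Omega(n)$ gap for the Boolean coset equality function. Their experiments suggested $\Omega(n^2)$. A separate line of work studies approximate gradients [1, 20] or one-pass SGD [6, 23], where the number of steps is the limited resource.

These symmetries cannot give the suggested bound. A permutation equivariant learner can try all $n!$ relabelings of a target, which takes $O(n\log n)$ samples. A rotation equivariant learner can accept exactly the span of its positive examples, which learns coset equality from $O(n)$ samples.

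We analyze the training trajectory instead. Our main result (Theorems 3.9 and 3.10) is that wide FCNs trained by SGD have sample complexity $\Theta(n^{d+1})$ on a rule of degree $d$, while a G-CNN needs $O(1)$ samples. Coset equality has $d=2$, and a parity check on cosets of size $h$ has $d=h$. The initialization and loss are those of [16], and its experimental distribution is included. This answers both questions of [16] for wide networks. Unlike the symmetry bounds, ours does not apply to every width and optimizer.

The main proof works in the linearized regime [10, 14]. There, kernel regression is known to need about $n^d$ samples for targets of degree $d$ [12], and Wei et al. [25] proved an $\Omega(n^2)$ classification bound for the two-layer tangent kernel. Our bound has a further factor of $n$, and it holds for the classification error of every iterate of a finite network. Our maximum-margin result follows the strategy of Ardeshir, Hsu and Sanford [3]. They proved a nearly quadratic lower bound in squared error for two-layer minimum-norm interpolants of parity.

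## 2 Notation and problem setting

Let $G$ be a group of order $n$, let $H$ be a subgroup of fixed order $h\ge2$, and put $k=n/h$. Inputs are vectors $x\in\{\pm1\}^G$. The *pattern* of $x$ at $g$ is $(x_{ga})_{a\in H}$. We fix a representative of each left coset $T$ and write $x_T$ for the pattern there.

We write $\sigma$ for the ReLU, $\chi_U(x)=\prod_{g\in U}x_g$, and $m$ for the sample size. The error of $F$ is $\Pr[yF(x)\le0]$. Constants $c,C>0$ may depend on $h$ and on the fixed parameters $s,L,\mu,K$ below. "With high probability" (w.h.p.) means with probability $1-o(1)$ as $n\to\infty$.

**Definition 2.1** (Rule and degree). A *rule* is a nonempty proper subset $A\subset\{\pm1\}^H$ that is invariant under left translation by $H$ and satisfies $\sum_{a\in A}a=0$. Its *degree* $d$ is the least degree of a polynomial that vanishes on $A$ and is positive on the complement $A^c$.

The indicator of $A^c$ shows that $d\le h$. An affine function vanishing on $A$ vanishes at $0$ and is therefore odd, so $d\ge2$.

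**Target function** We set $f^*(x)=+1$ if $x_T\in A$ for all $T$, and $f^*(x)=-1$ otherwise. This function is $G$-invariant. There are two main examples.

- *Coset equality:* $A=\{\mathbf 1,-\mathbf 1\}$. The polynomial $h^2-(\sum_j a_j)^2$ shows that $d=2$.
- *Coset parity:* $A=\{a:\prod_j a_j=1\}$. Here $d=h$, because a polynomial of lower degree has equal sums over $A$ and $A^c$.

**Distribution** Fix $s\ge1$. Under $P_+$, the patterns $x_T$ are independent and uniform on $A$. Under $P_-$, a random set of $s$ cosets instead receives independent uniform patterns from $A^c$. Let $P_\rho=(1-\rho)P_++\rho P_-$ and $P=P_{1/2}$.

For equality with $h=s=2$, one obtains $P_-$ by drawing uniformly a positive input together with two unequal bits, and swapping those bits. This is the construction used in the experiments of [16].

**G-CNN structure** We use $q$ filters supported on $H$, followed by ordinary sum pooling:
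$$\mathrm{NN}_G(x)=v_0+\sum_{j=1}^q v_j\sum_{g\in G}\sigma\Big(b_j+\sum_{a\in H}w_{j,a}x_{ga}\Big).$$

**FCN structure** The network $F_\theta$ has $L$ affine layers, all with offsets, separated by ReLUs. Except in Section 3.4, $L\ge3$ and all hidden layers have width $N\ge n^{C_*}$, where $C_*$ is a sufficiently large constant.

**Initialization** The entries of the initial parameter vector $\theta_0$ are independent standard Gaussians.

**Loss function** For a batch $\mathcal B$ of training examples, $\ell_{\mathcal B}(\theta)$ is the average of $\exp(-y_iF_\theta(x_i))$ over $\mathcal B$.

**Definition 2.2** (SGD run). Fix a momentum $\mu\in[0,1)$. A *run* is a sequence with $\theta_{-1}=\theta_0$ and
$$\theta_{t+1}=\theta_t+\mu(\theta_t-\theta_{t-1})-\eta_t\nabla\ell_{\mathcal B_t}(\theta_t),$$
where $\eta_t\ge0$, $\|\eta_t\nabla\ell_{\mathcal B_t}(\theta_t)\|\le1$ and $\sum_t\eta_t\le e^{N/2}$. Batches and step sizes are otherwise arbitrary and may be chosen adaptively.

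Thus all layers are trained, with gradient clipping and any number of epochs.

## 3 Main results

We first prove the G-CNN upper bound, and then matching lower and upper bounds for SGD on FCNs. The last subsection treats maximum-margin FCNs.

### 3.1 G-CNN learns every rule from $O(1)$ samples

**Lemma 3.1.** *For every $q$, the G-CNN classifiers have VC dimension at most $2^h$.*

*Proof.* Each output is a linear function of the $2^h$ counts of how often each pattern occurs in $x$. This includes the constant term, since the counts sum to $n$. □

**Theorem 3.2.** *Under any input distribution, if $m\ge C\varepsilon^{-1}\log(2/(\varepsilon\delta))$, then with probability $1-\delta$ every G-CNN that fits the sample has error at most $\varepsilon$. If $q\ge C\log(2/\delta)$, then with probability $1-\delta$ over the initialization, gradient flow on the output layer fits the sample.*

*Proof.* The first claim follows from Lemma 3.1 and the VC bound for consistent classifiers [7].

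For $b\in A^c$, every channel with parameters near $(w_j,b_j)=(b,1-h)$ is active on the pattern $b$ alone. A Gaussian channel has this property with probability at least $c$. So with probability $1-\delta$, each $b\in A^c$ has such a channel. These channels vanish on positive inputs, and at least one is active on each negative input.

The loss is therefore a convex function of $v$ with infimum zero. Gradient flow takes it below $1/m$, at which point every example is classified correctly. □

### 3.2 FCN trained by SGD needs $\Omega(n^{d+1})$ samples

The proof has three parts. First, SGD moves only about $\sqrt m$ from its initialization. Second, within distance $o(n^{(d+1)/2})$, the network restricted to a few random cosets is nearly a polynomial of degree below $d$. Third, the random initial function keeps the outputs away from zero, so small corrections to that polynomial cannot repair its signs.

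Absorb the first offset into $W_1$. Using the initial weights, define
$$r_0(x)=\frac{(x,1)}{\sqrt{n+1}},\qquad r_l=\sqrt{2/N}\,\sigma(W_lr_{l-1}),\qquad f^\circ=W_Lr_{L-1}.$$
Let $\alpha=\sqrt{n+1}\,(N/2)^{(L-1)/2}\ge N$ and $f_\theta=F_\theta/\alpha$. Then $f_\theta$ obeys the same recursion, with the remaining offsets added after multiplication by factors at most $N^{-1/2}$. Let $\phi(x)$ be the gradient of $f^\circ(x)$ in $W_1,\dots,W_L$, padded with zeros for those offsets.

Put $\tau=r_0(x)\cdot r_0(x')$ and
$$\kappa(\tau)=\frac{\sqrt{1-\tau^2}+(\pi-\arccos\tau)\tau}{\pi},\qquad \Sigma_0=\tau,\qquad \Sigma_l=\kappa(\Sigma_{l-1}),\qquad \Theta=\sum_{l=0}^{L-1}\Sigma_l\prod_{j=l}^{L-2}\kappa'(\Sigma_j).$$
We use the concentration results of [11] and [4, Theorem 3.1]. For a fixed pair $x,x'$ and $N\ge C\beta^{-4}\log(2/\delta)$, with probability $1-\delta$,
$$|r_l(x)\cdot r_l(x')-\Sigma_l(\tau)|\le\beta\quad(l<L),\qquad |\phi(x)\cdot\phi(x')-\Theta(\tau)|\le\beta. \tag{1}$$
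Fix $\beta=n^{-2d-8}$. By a union bound, (1) holds w.h.p. for all $4^n$ pairs.

The power series of $\kappa$ has nonnegative coefficients, which are positive in degree one and in every even degree. Since $L\ge3$, all coefficients of $\Sigma_{L-1}$ and of $\Theta$ are positive. They sum to $1$ and $L$, respectively.

The first lemma is a perturbation argument in the style of [2].

**Lemma 3.3.** *W.h.p., for all $x$ and all $\theta$ with $\|\theta-\theta_0\|\le1/\beta$,*
$$\|\nabla f_\theta(x)-\phi(x)\|\le\beta^2,\qquad |f_\theta(x)-f^\circ(x)-\phi(x)\cdot(\theta-\theta_0)|\le2\beta.$$

*Proof.* Let $z_l=W_lr_{l-1}$ and $D_l=\operatorname{diag}\sigma'(z_l)$. The gradient of $f^\circ$ in $W_l$ is $\delta_lr_{l-1}^\top$, where
$$\delta_L=1,\qquad v_l=W_{l+1}^\top\delta_{l+1},\qquad \delta_l=\sqrt{2/N}\,D_lv_l.$$
The following hold w.h.p., simultaneously for all $x$ and $l$.

1. All weight matrices and offsets have operator norm at most $3\sqrt N$, and $1/2\le\|r_l\|\le2$.
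2. At most $CN^{2/3}$ entries of $z_l$ lie in $[-N^{-1/3},N^{-1/3}]$. Given the earlier layers, the entries are independent Gaussians, so this is a Chernoff bound.
3. $\|v_l\|_\infty\le N^{1/12}$. Given hidden weights satisfying item 1, each entry is a centered Gaussian of variance at most $C$.

Now change the weights by at most $R$ in Frobenius norm, and insert scaled offsets of norm at most $R$, where $4\le R\le1/\beta$. Forward induction gives $\|z_l'-z_l\|\le CR$ and $\|r_l'-r_l\|\le CR/\sqrt N$.

By item 2, at most $CR^2N^{2/3}$ entries of $D_l$ change. Item 3 then gives
$$\|\delta_l'-\delta_l\|\le C\|\delta_{l+1}'-\delta_{l+1}\|+CRN^{-1/2}+CRN^{1/3+1/12-1/2}.$$
Hence the vectors $\delta_l$ and the weight gradients change by at most $CRN^{-1/12}$. The gradients in the remaining offsets have norm at most $CN^{-1/2}$. For large $C_*$, this proves the first claim.

Next, turn on the initial offsets along a segment, using $R=4$. Up to $O(N^{-1/12})$, the difference $f_{\theta_0}(x)-f^\circ(x)$ is a linear form in those offsets. Given the weights, this form is Gaussian with variance at most $C/N$. So w.h.p. the difference is at most $\beta$ for all $x$. Integrating the first claim from $\theta_0$ to $\theta$ proves the second. □

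**Lemma 3.4.** *For at most $n^{d+3}$ independent inputs from $P$, the kernel matrices of $\Sigma_{L-1}$ and $\Theta$ are w.h.p. at least $cI$. Any symmetric matrix within $\beta$ of either one, entrywise, is then at least half of it.*

*Proof.* Both $A$ and $A^c$ have mean zero. Condition on which cosets violate the rule. For independent $x,x'$, Hoeffding's inequality gives
$$\Pr[|\tau|>n^{-1/3}]\le2e^{-cn^{1/3}}. \tag{2}$$
So w.h.p. the kernel matrix of $\tau^{3d+10}$ has unit diagonal and off-diagonal absolute row sums $o(1)$. Every other power of $\tau$ is a positive semidefinite kernel, which proves the first claim. The second follows from $n^{d+3}\beta\to0$. □

Let $\mathbf\Theta$ be the kernel matrix of the training set, where $m\le n^{d+2}$. By (1) and Lemma 3.4, w.h.p. every $z\in\mathbb R^m$ admits a vector $\Delta$ with
$$\phi(x_i)\cdot\Delta=z_i\ \text{ for all }i,\qquad \|\Delta\|^2\le2z^\top\mathbf\Theta^{-1}z\le C\|z\|^2. \tag{3}$$

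We now compare SGD with a reference point, as in the perceptron proof and its use in [15].

**Lemma 3.5.** *There is a constant $\Gamma$ with the following property. Assume (1) and the conclusion of Lemma 3.3. Suppose $\|\Delta\|\le n^{d+3}$ and $y_i(f^\circ(x_i)+\phi(x_i)\cdot\Delta)\ge\Gamma$ for all $i$. Then every run satisfies $\|\theta_t-\theta_0\|\le2\|\Delta\|+C$ for all $t$.*

*Proof.* Put $\bar\theta=\theta_0+\Delta$ and $\zeta_t=\theta_t+\frac{\mu}{1-\mu}(\theta_t-\theta_{t-1})$. Then $\|\zeta_t-\theta_t\|\le C$ and
$$\zeta_{t+1}=\zeta_t+\frac1{1-\mu}\sum_{i\in\mathcal B_t}c_iy_i\nabla f_{\theta_t}(x_i),\qquad c_i=\frac{\eta_t\alpha e^{-\alpha\gamma_i}}{|\mathcal B_t|},\qquad \gamma_i=y_if_{\theta_t}(x_i).$$

We prove $\|\zeta_t-\bar\theta\|^2\le\|\Delta\|^2+1$ by induction. While this holds, Lemma 3.3 applies and gives
$$y_i\nabla f_{\theta_t}(x_i)\cdot(\bar\theta-\zeta_t)\ge\Gamma-\gamma_i-C.$$
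The sum in the update has norm at most $\min(1,C\sum_ic_i)$, so its squared norm is at most $C\sum_ic_i$. For a large enough $\Gamma$, expanding the square gives
$$\|\zeta_{t+1}-\bar\theta\|^2-\|\zeta_t-\bar\theta\|^2\le\frac2{1-\mu}\sum_{i\in\mathcal B_t}c_i(\gamma_i-2). \tag{4}$$
Terms with $\gamma_i\le1$ are nonpositive. Over the whole run, the other terms total at most $C\alpha e^{-\alpha}\sum_t\eta_t\le1$. This closes the induction. □

We next describe all networks near the initialization. Let $D=3d+12$, and let $\mathcal U(R)$ be the set of polynomials
$$u=\sum_{|U|\le D}\hat u(U)\chi_U\qquad\text{with}\qquad\sum_Un^{|U|}\hat u(U)^2\le C_1R^2,$$
where $C_1$ is a large constant.

**Lemma 3.6.** *Let $R\le n^{(d+2)/2}$. W.h.p., every $\theta$ with $\|\theta-\theta_0\|\le R$ has some $u\in\mathcal U(R)$ with $\|f_\theta-f^\circ-u\|_{L^2(P)}\le C/n$.*

*Proof.* In the expansion of $\tau^j$, the coefficient of $\chi_U(x)\chi_U(x')$ is nonnegative. It is at most $(j/n)^{|U|}$, since each element of $U$ must occur among the $j$ factors. Thus the truncation of $\Theta$ to degree $D$ is
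$$\Theta_D=\sum_{|U|\le D}\lambda_U\chi_U(x)\chi_U(x'),\qquad 0\le\lambda_U\le C_1n^{-|U|}.$$

View $\Theta_D$ and $\mathcal K(x,x')=\phi(x)\cdot\phi(x')$ as positive operators on $L^2(P)$. By (1) and (2), their Hilbert–Schmidt distance is at most $Cn^{-d-4}$. Therefore
$$\|\mathcal K^{1/2}-\Theta_D^{1/2}\|\le\|\mathcal K-\Theta_D\|^{1/2}\le Cn^{-(d+4)/2}.$$
By the singular value decomposition, $\phi\cdot(\theta-\theta_0)=\mathcal K^{1/2}v$ for some $v$ with $\|v\|\le R$. Likewise, $\Theta_D^{1/2}v=\sum_Ua_U\sqrt{\lambda_U}\chi_U$ with $\sum_Ua_U^2\le R^2$. Take this polynomial as $u$ and apply Lemma 3.3. □

The next lemma lets us pass from function values to signs.

**Lemma 3.7.** *Let $R\le n^{(d+2)/2}$ and $\delta_n\to0$. Then, in probability over the initialization,*
$$\sup_{\|\theta-\theta_0\|\le R}\ \Pr_{x\sim P}\big[|f_\theta(x)|\le\delta_n\big]\to0.$$

*Proof.* Fix $\delta>0$. Let $\psi:\mathbb R\to[0,1]$ be $1/\delta$-Lipschitz, equal to one on $[-\delta,\delta]$, and zero outside $[-2\delta,2\delta]$. Put
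$$Z=\sup_{u\in\mathcal U(R)}\mathbb E_x\psi(f^\circ(x)+u(x)).$$
Draw $M=n^{d+3}$ fresh inputs. By Jensen's inequality, $Z$ is at most the expectation over these inputs of
$$\sup_{u\in\mathcal U(R)}\frac1M\sum_{i=1}^M\psi(f^\circ(x_i)+u(x_i)). \tag{5}$$

Condition on hidden weights satisfying the first part of (1), an event that does not involve $W_L$. Condition also on inputs satisfying Lemma 3.4. The vector $(f^\circ(x_i))_i$ is now Gaussian with covariance at least $cI$. It has the law of $\sqrt c\,\xi+\xi'$, where $\xi$ is standard Gaussian and independent of $\xi'$.

Given $\xi'$, the summands in (5) are independent, with mean at most $C\delta$ for each fixed $u$. The class $\mathcal U(R)$ is deterministic. Its Rademacher complexity is at most $CR/\sqrt M$, because $\sum_Un^{-|U|}\le e$. Symmetrization and contraction give
$$\mathbb EZ\le C\delta+\frac{CR}{\delta\sqrt M}+o(1)=C\delta+o(1).$$
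By Lemma 3.6 and Chebyshev's inequality, the supremum in the statement is w.h.p. at most $Z+o(1)$. Since $\delta$ is arbitrary, the claim follows. □

A *cell* consists of $x\sim P_+$ and the union $Q$ of $s$ distinct random cosets, chosen independently of $x$. Its points are the inputs $x[a]$ obtained by writing $a\in A^s\cup(A^c)^s$ on $Q$. A uniform $a\in A^s$ gives the law $P_+$, and a uniform $a\in(A^c)^s$ gives $P_-$. In particular, for each fixed $a$, the law of $x[a]$ is at most $CP$.

**Lemma 3.8.** *Let $R=o(n^{(d+1)/2})$. There is a sequence $\delta_n\to0$ such that w.h.p. the following holds uniformly over $\|\theta-\theta_0\|\le R$. On a $1-o(1)$ fraction of cells, the function $a\mapsto f_\theta(x[a])$ is everywhere within $\delta_n$ of*

1. *$f^\circ(x)+u(x[a])$, where $u$ is given by Lemma 3.6; and*
2. *a polynomial in $a$ of degree less than $d$.*

*Proof.* Given hidden weights of operator norm at most $3\sqrt N$, the difference $f^\circ(x[a])-f^\circ(x)$ is a centered Gaussian of variance at most $C/n$. So w.h.p. its mean square over cells is at most $n^{-1/2}$. Together with Lemma 3.6 and Markov's inequality, this gives item 1.

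For item 2, expand the multilinear polynomial $u$ around $x$:
$$u(x[a])=\sum_{U\subseteq Q}\partial_Uu(x)\prod_{g\in U}(a_g-x_g).$$
Cauchy–Schwarz gives
$$(\partial_Uu(x))^2\le e\,n^{-|U|}\sum_{S\supseteq U}n^{|S|}\hat u(S)^2.$$
Each $S$ has at most $2^D$ subsets, so $\sum_{|U|\ge d}(\partial_Uu(x))^2\le CR^2n^{-d}$.

A fixed nonempty $U$ lies in $Q$ with probability at most $s/k$. The terms with $|U|\ge d$ in the expansion therefore have mean square at most $CR^2n^{-d-1}=o(1)$. Markov's inequality finishes the proof. □

**Theorem 3.9.** *Fix a rule of degree $d$ and a depth $L\ge3$. Let $N\ge n^{C_*}$, and draw $m=o(n^{d+1})$ examples from $P$. W.h.p., every iterate of every run has error at least a constant $c>0$. For coset equality, the error is at least $1/4-o(1)$.*

*Proof.* Apply (3) with $z_i=\Gamma y_i-f^\circ(x_i)$. Since $\mathbb E\|z\|^2\le Cm$, Markov's inequality and Lemma 3.5 give a deterministic $R=o(n^{(d+1)/2})$ such that w.h.p. all runs stay within $R$ of $\theta_0$. We prove the bound uniformly for all $f=f_\theta$ in this ball.

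*Coset equality.* Draw a cell, a uniform $a\in A^s$, and a uniform $b\in(A^c)^s$. By Lemma 3.8, $f$ is nearly affine on the cell. So with probability $1-o(1)$,
$$f(x[a])+f(x[-a])-f(x[b])-f(x[-b])\le4\delta_n.$$
If all four points are classified correctly, this forces $|f(x[a])|\le4\delta_n$. By Lemma 3.7, that event has probability $o(1)$. The expected number of mistakes among the four points is thus at least $1-o(1)$. It also equals four times the error.

*General rules.* We use a dual witness, as in the theory of one-sided approximate degree [9]. Consider the polynomials of degree less than $d$ that vanish on $A$. Their restrictions to $A^c$ form a subspace that misses the open positive orthant. By separation, some probability vector on $A^c$ annihilates this subspace.

The average of a polynomial of degree less than $d$ under that vector therefore depends only, and linearly, on its values on $A$. Taking $s$-fold products gives a probability vector $\nu$ on $(A^c)^s$ and a signed vector $\omega$ on $A^s$ such that
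$$\sum_b\nu(b)p(b)=\sum_a\omega(a)p(a)\qquad\text{whenever }\deg p<d.$$
In particular, $\sum_a\omega(a)=1$.

Let $\mathrm{osc}=\max_{a\in A^s}|f(x[a])-f(x)|$. Suppose a cell satisfies Lemma 3.8 and contains no mistake. Then $f(x)>0$ and
$$0>\sum_b\nu(b)f(x[b])\ge f(x)-C_2(\mathrm{osc}+\delta_n).$$
Hence
$$|f(x)|\le C_2(\mathrm{osc}+\delta_n). \tag{6}$$
We show that (6) fails on a constant fraction of cells.

Let $V=\|u\|_{L^2(P_+)}$. In the orthogonal decomposition of $u$ over the independent cosets, each component involves at most $D$ cosets. It meets $Q$ with probability at most $Ds/k$. Therefore
$$\mathbb E\max_{a\in A^s}|u(x[a])-u(x)|^2\le CV^2/n.$$
By Lemma 3.8, $\mathrm{osc}\le Vn^{-1/3}+2\delta_n$ on a $1-o(1)$ fraction of cells.

If $V\le n^{1/4}$, the right side of (6) tends to zero on those cells. Lemma 3.7 then shows that (6) fails with probability $1-o(1)$.

If $V>n^{1/4}$, we use hypercontractivity on product spaces [22, Chapter 10], which gives $\|u\|_{L^4(P_+)}\le(\sqrt3\,|A|^{1/4})^DV$. By Paley–Zygmund, $|u(x)|\ge V/2$ with probability at least $c$. Also, w.h.p. $\|f^\circ\|_{L^2(P)}\le n^{1/8}$. Lemma 3.6 then gives $|f(x)|\ge V/4$ with probability at least $c-o(1)$, while the right side of (6) is $o(V)$ with probability $1-o(1)$.

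In both cases a constant fraction of cells contains a mistake. A cell has boundedly many points, each with law at most $CP$, so the error is at least a positive constant. □

**Corollary 3.9.1.** *For these FCNs, coset equality gives an $O(1)$ versus $\Omega(n^3)$ gap. For every integer $p\ge3$, coset parity with $h=p-1$ gives an $O(1)$ versus $\Omega(n^p)$ gap.*

### 3.3 FCN trained by SGD learns from $O(n^{d+1})$ samples

**Theorem 3.10.** *Take the FCN and distribution of Theorem 3.9. Let $m/n^{d+1}\to\infty$ arbitrarily slowly, with $m\le n^{d+2}$. W.h.p., every iterate of every run that fits the sample has error $o(1)$. Moreover, full-batch descent with $\eta_t=c/(\alpha\ell(\theta_t))$ is a run that fits the sample within $O(m)$ steps.*

*Proof.* Choose a multilinear polynomial $p$ of degree $d$ that vanishes on $A$ and is at least one on $A^c$. Then $u^*(x)=1-2\sum_Tp(x_T)$ satisfies $f^*u^*\ge1$. Its constant coefficient is $O(n)$, and it has $O(n)$ other coefficients, all bounded.

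For $|U|\le d$, the term $\tau^{|U|}$ shows that $\chi_U(x)\chi_U(x')$ has coefficient at least $cn^{-|U|}$ in $\Theta$. So the training values $z^*$ of $u^*$ satisfy
$$z^{*\top}\mathbf\Theta^{-1}z^*\le C\sum_Un^{|U|}\hat u^*(U)^2\le Cn^{d+1}.$$
Let $\gamma=(m/n^{d+1})^{1/4}$, and apply (3) with
$$z_i=\gamma z_i^*+y_i\big(|f^\circ(x_i)|+\Gamma-\gamma\big)_+.$$
This meets the margin condition of Lemma 3.5. The second term has mean square $o(1)$, because $\gamma\to\infty$ and $f^\circ(x_i)$ has bounded fourth moment. Hence w.h.p. $\|\Delta\|=o(\sqrt m)$, and all runs stay in a ball of deterministic radius $R=o(\sqrt m)$.

Choose $\delta_n\to0$ with $\delta_n\ge8\beta$ and $R/(\delta_n\sqrt m)\to0$. Condition on the initialization. Apply the Rademacher bound to the linearized networks, with the ramp loss that is one below $-\delta_n/2$ and zero above $-\delta_n/4$.

By Lemma 3.3, an iterate that fits the sample has zero empirical ramp loss. Therefore
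$$\Pr[yf_\theta(x)\le-\delta_n]\le\frac{CR}{\delta_n\sqrt m}+o(1)=o(1).$$
Lemma 3.7 bounds the remaining error by $o(1)$.

Finally, the stated step size gives $\sum_ic_i=c$ in (4), so the gradient steps have length at most one. While a training mistake remains, $\ell\ge1/m$. Then $\eta_t\le m$, and examples with $\gamma_i\le1$ carry a $1-o(1)$ share of $\sum_ic_i$. Each step lowers the squared distance in (4) by a constant, so there are $O(\|\Delta\|^2+1)$ such steps. □

### 3.4 Maximum-margin FCN needs $\Theta(n^2)$ samples for coset equality

Unlimited training on the exponential loss leads homogeneous networks toward stationary points of a margin problem [19]. This motivates a complementary result, which allows narrow networks and feature learning.

In this subsection $L\ge2$, the first hidden layer has at least $2n$ units, and every other hidden layer has at least two. This includes the architecture of [16]. Fix $K\ge1$. Call $\theta$ *near-optimal* if $y_iF_\theta(x_i)\ge1$ for all $i$ and $\|\theta\|$ is at most $K$ times the least norm with this property.

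The *weight* of $\sum_jv_j\sigma(w_j\cdot x+b_j)$ is $\sum_j|v_j|\,\|(w_j,b_j)\|$. The following lemma is proved in Appendix A.

**Lemma 3.11.** *Fix $\rho\in(0,1/2]$, and draw $m$ examples from $P_\rho$, where $n/\rho\le m\le cn^2$. W.h.p., some two-layer network with at most $2n$ units and weight at most $C\sqrt{\rho m/n}$ has margin at least one on all of them. The constants do not depend on $\rho$.*

**Theorem 3.12.** *For every rule there is a constant $\rho>0$ with the following property. Given $m$ examples from $P_\rho$, where $n/\rho\le m\le cn^2$, w.h.p. every near-optimal FCN misclassifies at least half of $P_-$. Conversely, for coset equality under any distribution, if $m/n^2\to\infty$, then w.h.p. every near-optimal FCN has error $o(1)$.*

*Proof.* A two-layer network with at most $2n$ units and weight at most $B$ can be realized with $\|\theta\|^L\le CB$. To do so, balance each unit, pass the positive and negative parts of the output through any extra layers, and equalize the layer norms.

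We also use [13, Theorem 1]. Offset-free ReLU networks with layer Frobenius norms at most $M$ and input norms at most $X$ have Rademacher complexity at most $(1+\sqrt{2L\ln2})XM^L/\sqrt m$. Offsets can be carried by one constant unit per layer. So for $B\ge1$, the class $\|\theta\|^L\le CB$ has complexity at most $CB\sqrt{n/m}$.

By Lemma 3.11, near-optimal networks lie in this class with $B=\sqrt{\rho m/n}$. Let $\bar F$ be $F_\theta$ clipped to $[0,1]$. It equals one on all positive examples, of which there are w.h.p. at least $m/3$. Hence
$$\mathbb E_{P_+}\bar F\ge1-C\sqrt\rho-o(1).$$
Couple $x\sim P_+$ and $x'\sim P_-$ through a cell. Each coordinate lies in $Q$ with probability $s/k$, so
$$\mathbb E|F_\theta(x)-F_\theta(x')|\le\|\theta\|^{L-1}\,\mathbb E\|W_1(x-x')\|\le CB/\sqrt n\le C\sqrt\rho.$$
For small $\rho$, this gives $\mathbb E_{P_-}\bar F\ge1/2$, which proves the lower bound.

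For the converse, let $\Pi$ cycle the coordinates within each coset. The vector $e=(x-\Pi x)/2\in\{0,\pm1\}^n$ is zero exactly on positive inputs. The Hartley matrix $M_{ij}=\cos(2\pi ij/n)+\sin(2\pi ij/n)$ is symmetric, with $M^2=nI$ and $|M_{ij}|\le\sqrt2$. Thus $\|Me\|_1\ge n/\sqrt2$ whenever $e\ne0$.

The function $1-(2\sqrt2/n)\|Me\|_1$ therefore has margin one everywhere. It uses $2n$ units of total weight $O(\sqrt n)$ and an output offset. The Rademacher margin bound gives error at most $Cn/\sqrt m+o(1)$. □

## 4 Relation to the numerical experiments

We report no new experiments. The FCN in [16] has $\Theta(n^2)$ parameters, and a fixed-depth ReLU network with $W$ parameters has VC dimension $O(W\log W)$ [5]. Once it fits the sample, that network cannot display a cubic rate. The quadratic rate observed there agrees in order with Theorem 3.12. Theorem 3.9 shows that sufficiently widening the network raises the rate to cubic on the same data.

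## 5 Discussion

For wide FCNs trained by SGD, the degree of a rule determines the exact exponent of the gap, and no fixed polynomial bounds the advantage of a G-CNN. Ordinary sum pooling suffices on the G-CNN side. Three limitations remain.

- Theorem 3.9 needs width $n^{C_*}$, and we have not optimized $C_*$. Section 4 shows that some polynomial lower bound on the width is necessary.
- Adam and other coordinatewise adaptive methods are not covered by Lemma 3.5. The linear bound of [16], on its own distribution, does cover them.
- Theorem 3.12 concerns near-optimal solutions and unequal class probabilities. A quadratic lower bound for the SGD trajectory at the exact widths of [16] remains open.

## A Proof of the memorization lemma

We correct the margins in rounds. Bubeck et al. [8] used repeated corrections to memorize data approximately, with size and weight optimal up to logarithms. To avoid those logarithms, each of our rounds reads fresh input coordinates.

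**Lemma A.1.** *Let $m\le n^2$ and $n^{0.9}\le p,M\le n$. Fix signs $y_i$ and a vector $e\in[0,\infty)^m$ with $\|e\|_2\le B\sqrt p$ and $\|e\|_\infty\le B\le n$. Let all $x_i',x_i''$ be independent and uniform on $\{\pm1\}^p$. With probability at least $1-1/n$, there are a two-layer network $\psi$ with $256M$ units and weight at most $CB$, and numbers $\xi_i$, such that*
$$y_i\psi(x_i',x_i'')\ge e_i-|\xi_i|-n^{-1/2},\qquad \sum_i\xi_i^4\le\frac{CmB^4}{M^2},\qquad \|\xi\|_\infty\le CB\sqrt{\frac{\log n}M}.$$

*Proof.* Define
$$\Phi(t)=\sum_{\epsilon\in\{\pm1\}^8}\Big(\prod_j\epsilon_j\Big)\sigma\Big(t-7+\sum_j\epsilon_j\Big).$$
This function is bounded and $256$-Lipschitz, and it equals $1+t$ on $[-1,1]$.

Let $\Lambda=C_0B$ for a large constant $C_0$. For a uniform tuple $S\in[p]^8$, put $\chi_S(x')=\prod_jx'_{S_j}$ and
$$w_S=\frac2{\Lambda p}\sum_iy_ie_i\chi_S(x_i')x_i'',\qquad \psi_S(x',x'')=\Lambda\chi_S(x')\Phi(w_S\cdot x'').$$
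Substituting $\epsilon_jx'_{S_j}$ for $\epsilon_j$ writes $\psi_S$ as $256$ units of total weight at most $C\Lambda(1+\|w_S\|)$.

With probability $1-O(n^{-2})$, two estimates hold.

- The matrix with entries $\mathbb E_S\chi_S(x_i')\chi_S(x_j')=(x_i'\cdot x_j'/p)^8$ has norm at most two. This follows from Hoeffding's inequality and a bound on row sums.
- For every $l$, Bernstein's inequality gives $\sum_{i\ne l}e_i^2(x_i''\cdot x_l'')^2\le Cp(\|e\|_2^2+\|e\|_\infty^2\log n)\le CB^2p^2$.

The first estimate gives $\mathbb E_S\|w_S\|^2\le1$. Fix $l$ and write
$$w_S\cdot x_l''=t_S+\chi_S(x_l')\delta,\qquad \delta=2y_le_l/\Lambda.$$
Here $|\delta|\le1/2$, and $t_S$ does not depend on $x_l'$. The two estimates give $\mathbb E_St_S^2\le C/C_0^2$. So $\Pr_S[|t_S|>1/2]\le1/514$ for large $C_0$. Now decompose
$$\psi_S(x_l',x_l'')=\frac\Lambda2\big[\Phi(t_S+\delta)-\Phi(t_S-\delta)\big]+\frac\Lambda2\chi_S(x_l')\big[\Phi(t_S+\delta)+\Phi(t_S-\delta)\big].$$

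The first term equals $2y_le_l$ when $|t_S|\le1/2$, and its absolute value is always at most $512e_l$. Its mean over $S$, multiplied by $y_l$, is therefore at least $e_l$.

For the second term, note that $\mathbb E_{x'}\chi_S(x')\chi_{S'}(x')\ge0$. So the mean of this term over $S$ has second moment, over $x_l'$, at most
$$C\Lambda^2\,\mathbb E\Big(\frac1p\sum_jx_j'\Big)^{16}\le C\Lambda^2p^{-8}.$$
By Chebyshev's inequality and a union bound, all these means are at most $n^{-1/2}$ in absolute value with probability $1-O(n^{-2})$.

Finally, let $\psi$ be the average of $M$ independent copies of $\psi_S$. Let $\xi_i$ be its deviation from $\mathbb E_S\psi_S$ at example $i$. Since $|\psi_S|\le CB$, we have $\mathbb E\xi_i^4\le CB^4/M^2$. Markov's inequality bounds the weight and $\sum_i\xi_i^4$, and Hoeffding's inequality bounds $\|\xi\|_\infty$. All three bounds hold together with positive probability. Take the lexicographically first successful choice of tuples. □

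*Proof of Lemma 3.11.* Condition on the labels. W.h.p., at most $2\rho m$ of them are negative. The bits at the $k$ coset representatives are independent and uniform, because $A$ and $A^c$ have mean zero.

For $1\le j\le J=\lceil\log_2\log n\rceil$, set
$$p_j=\lfloor k2^{-j-1}\rfloor,\qquad M_j=\lfloor n2^{-j-8}\rfloor,\qquad B_j=8^{1-j}B_1,\qquad B_1=C\sqrt{\rho m/n}.$$
Reserve a disjoint block of $2p_j$ representative bits for round $j$.

Start from the constant function $2$. Its margin on example $i$ is $2-e_i^{(1)}$, where $e_i^{(1)}=4$ on negative examples and $e_i^{(1)}=0$ otherwise. This vector satisfies the hypotheses of Lemma A.1 with $p_1$ and $B_1$.

In round $j$, add the network given by that lemma, and put $e_i^{(j+1)}=(|\xi_i|-2^{-j-1})_+$. This vector is independent of the later blocks. For $m\le cn^2$ with $c$ small,
$$\frac{\|e^{(j+1)}\|_2}{B_{j+1}\sqrt{p_{j+1}}}\le\frac{2^{j+1}(\sum_i\xi_i^4)^{1/2}}{B_{j+1}\sqrt{p_{j+1}}}\le\frac{C2^{5j/2}B_j\sqrt m}{n^{3/2}}\le\frac{Cm}{n^2}\le1.$$
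Also $\|e^{(j+1)}\|_\infty\le CB_j\sqrt{2^j\log n/n}\le B_{j+1}$. So the next round can proceed.

Since $B_1\le C\sqrt n$, in round $J$ we have
$$\|\xi\|_\infty\le C2^{-5J/2}\sqrt{\log n}\le2^{-J-1}.$$
Thus $e^{(J+1)}=0$, and every final margin is at least $2-\sum_j2^{-j-1}-J/\sqrt n\ge1$.

The network has at most $n+1$ units and weight at most $2+C\sum_jB_j\le CB_1$. The probability that any round fails is at most $J/n$. □
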